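\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{framed}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[british]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rk}
\newcommand{\Value}{\mathsf{Value}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\Threat}{\mathsf{Threat}}

\title{Pruning the game tree for three prudent players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Edixhoven and Kosters showed that three prudent players reduce every short game with a given starting player to one simple value, but they needed the entire game tree to find it. We determine how much of the tree is necessary. For trees of depth $d$ with at most $b$ moves per position, cyclic turns and a winner at every leaf, we give an exact algorithm that reads at most $b\,(2^{5/4}b^{3/4})^d$ leaves whenever the best moves are listed first. We prove that the exponent $3/4$ is optimal; it takes the place of Knuth and Moore's exponent $1/2$ for two players. For uniform trees with any move order and any $b\geq2$, a randomised algorithm that never errs reads at most $2(\gamma b)^d$ leaves in expectation, for an absolute constant $\gamma<1$. Both guarantees fail for general constant-sum payoffs.
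\end{abstract}

\section{Introduction}

In 2003, Nathan Sturtevant~\cite{sturtevant} described the state of game tree search as follows:

\begin{quote}
\textit{While the minimax algorithm with alpha-beta pruning [\ldots] has dominated the study of 2-player games, a clearly dominant algorithm has not emerged in the study of n-player games.}
\end{quote}

For two players, pruning comes with two guarantees, which hold whatever is written at the $b^d$ leaves of a tree with branching factor $b$ and depth $d$. Knuth and Moore~\cite{km} proved that about $b^{d/2}$ leaves suffice if the best moves come first, and that this is optimal. Snir~\cite{snir} and Saks and Wigderson~\cite{sw} showed that randomisation saves a factor exponential in $d$ even if nothing is known about the moves.

For more players, the usual model is the max$^n$ rule of Luckhardt and Irani~\cite{li}, in which every player maximises their own payoff. Korf~\cite{korf} showed that the deep cutoffs of alpha-beta are then unsound. The closest work to ours is Sturtevant's speculative pruning~\cite{sturtevant}, whose branching factor for $N$ players and constant-sum payoffs is about $b^{(N-1)/N}$ in the best case. As we will see, this best case cannot always be reached by reordering the moves. Recent work still lists the loss of alpha-beta as a basic drawback of max$^n$~\cite{cs}.

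Edixhoven and Kosters~\cite{ek} proposed a different model for three players, called \emph{prudent play}. Leaves only name a winner, and no player is assumed to favour one opponent over the other. Every game then gets a value from a short, though infinite, list. In their conclusions they point out that this did little for the running time, since they could only simplify a tree after building all of it.

We prove that both two-player guarantees have a counterpart for three prudent players. With the best moves first, the optimal worst-case branching factor is $\Theta(b^{3/4})$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). More precisely, every value has a \emph{rank} $r$, which is at most about $d/4$, and values of rank $r$ cost $b^{(2d+r)/3+O(1)}$ leaves in the worst case, up to a factor $2^{O(d)}$. On uniform trees with an arbitrary order, randomisation lowers the branching factor from $b$ to at most $\gamma b$ for a constant $\gamma<1$ (Theorem~\ref{thm:random}). The upper bounds rest on one observation: three successive players can all hope to gain from an unexplored line of play only at the cost of a unit of rank.

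Section~\ref{sec:games} fixes the model, and Section~\ref{sec:comparing} makes this observation precise. Section~\ref{sec:pruning} contains the algorithms and the main theorems. Section~\ref{sec:other} shows what goes wrong for other preferences, and Section~\ref{sec:conclusions} lists some open questions.

\section{Three-player games}
\label{sec:games}

The players are $1$, $2$ and $3$, counted modulo $3$. A game tree is a finite rooted tree in which every node has a \emph{mover}, and the children of a node with mover $i$ have mover $i+1$. A skipped turn is a node with one child, and so counts towards the depth. Every leaf is labelled with a winner. In a \emph{$(b,d)$-tree} all internal nodes have $b$ children and all leaves have depth $d$. We always assume $b\geq2$.

An algorithm is given the shape of the tree, and its cost is the number of leaves whose label it reads. It is \emph{correct} if it returns the value of the root for every labelling. A correct randomised algorithm must do so for every outcome of its random choices.

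The \emph{simple values} of~\cite{ek} form the set $V=\{a_k \mid a\in\{1,2,3\},\ k\geq0\}$. We call $a$ the \emph{base} and $k$ the \emph{exponent} of $a_k$. The value $a_0$ is a win for $a$, while $a_{k+1}$ is a choice by $a$ between $(a+1)_k$ and $(a+2)_k$. Player $i$ divides $V$ into the \emph{classes}
\[
C_{-1}=\{i_0\},\qquad C_k=\{i_{k+1},\,(i+1)_k,\,(i+2)_k\}\quad(k\geq0),
\]
and orders them from worst to best as
\[
C_0<C_2<C_4<\dots<C_5<C_3<C_1<C_{-1}.
\]
A prudent mover keeps only the options in the best class $C_k$ that is present. If these all have the same value, the node has that value. Otherwise it has the value $i_{k+1}$. This is the rule obtained in~\cite[Section~4.5]{ek}, and we take it as the definition of prudent play. It is convenient to express it as a least upper bound.

\begin{framed}
\begin{definition}
The partial order $\leq_i$ on $V$ compares values from different classes by their classes. Within $C_k$, the values $(i+1)_k$ and $(i+2)_k$ are incomparable and both lie below $i_{k+1}$. We call these two values \emph{twins} for player $i$. The least upper bound, or \emph{join}, is written $\vee_i$.

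A leaf $v$ with label $a$ has $\val(v)=a_0$. For an internal node $v$ with mover $i$, $\val(v)$ is the join under $\vee_i$ of the values of its children.
\end{definition}
\end{framed}

We say that $y'$ is an \emph{$i$-part} of $y$ if $y'=y$, or if $y'$ is one of two twins for $i$ whose join is $y$. Twins are the only incomparable pairs, so:
\begin{itemize}
\item[(J)] If a nonempty finite set has join $y$, then it contains $y$ or it contains two twins with join $y$.
\end{itemize}
Hence the value of an internal node is already the join of one or two of its children. We fix such children and call them \emph{principal}. A tree is \emph{well ordered} if the value of every internal node is the join of its first two children (or equals that of its only child). This is what we mean by listing the best moves first. Every tree becomes well ordered after permuting children.

\begin{framed}
\begin{example}
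Suppose player $1$ has options with values $2_1$, $3_1$ and $2_0$. The last is discarded and the first two are twins, so the node has value $1_2$. Neither of the first two options gives this value alone, which is why two principal children are allowed.
\end{example}
\end{framed}

Next we relate exponents to heights.

\begin{framed}
\begin{lemma}
\label{lem:height}
A node of height $h$ has a value with exponent at most $(h+1)/2$. Conversely, if $h\geq2k+1$, then $a_k$ is the value of some $(b,h)$-tree, whichever player moves at the root.
\end{lemma}
\end{framed}

\begin{proof}
We show by induction on $h$ that a node with value $a_k$ has $h\geq2k-1$, and $h\geq2k$ if its mover is not $a$. This is trivial for $k=0$, and immediate if some child has value $a_k$. Otherwise the mover is $a$, and some child has value $(a+2)_{k-1}$ and mover $a+1$. This gives $h-1\geq2k-2$.

For the converse, let $a$ be the mover at depth $\delta\in\{0,1,2\}$. We show by induction on $h$ that $h\geq2k-1+\delta$ suffices. If $k=0$, label all leaves with $a$. If $k\geq1$ and $\delta>0$, give all children the value $a_k$. If $k\geq1$ and $\delta=0$, give one child the value $(a+1)_{k-1}$ and the others the value $(a+2)_{k-1}$, which is possible as $h-1\geq2k-2$.
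\end{proof}

\section{Comparing simple values}
\label{sec:comparing}

\subsection{Rank and precision}

The \emph{rank} of $a_k$ is $\rk a_k=\lceil k/2\rceil$. By Lemma~\ref{lem:height}, the value of a tree of depth $d$ has rank at most $(d+3)/4$.

A value is \emph{good} for player $i$ if its class has an odd index (including $-1$), and \emph{bad} otherwise. Thus $a_k$ is good for $a$ alone if $k$ is even, and bad for $a$ alone if $k$ is odd. The following can be read off from the ordering of the classes.
\begin{itemize}
\item[(R)] Let $\rk x<\rk y$. Then $x<_iy$ if $x$ is bad for $i$, and $y<_ix$ if $x$ is good for $i$.
\end{itemize}
In particular, everything below a bad value $x$ is bad and has rank at most $\rk x$. Likewise, everything above a good value $x$ is good and has rank at most $\rk x$.

Property (R) allows us to round values. For $r\geq0$, let $V_r$ consist of the values of rank at most $r$ and a symbol $\infty$ of infinite rank. For each player, we place $\infty$ above the bad values and below the good values of $V_r$. We write $[x]_r=x$ if $\rk x\leq r$, and $[x]_r=\infty$ otherwise. In $V_r$ the twins with exponent $2r$ have join $\infty$, so they are parts of $\infty$. Properties (J) and (R) remain true in $V_r$, and
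\begin{equation}
\label{eq:round}
[x\vee_iy]_r=[x]_r\vee_i[y]_r .
\end{equation}
Indeed, this is clear if both ranks are at most $r$, it follows from (R) if exactly one is, and both sides are $\infty$ if neither is. The same identity holds for rounding from $V_{r'}$ to $V_r$ when $r'\geq r$. The coarsest set, $V_0$, consists of the four outcome types of Propp~\cite{propp}.

\subsection{Three successive turns}

In the next lemma, $x$ and $x'$ should be thought of as the true values of a node and one of its children, and $y$ and $y'$ as alternatives that a search has yet to rule out.

\begin{framed}
\begin{lemma}
\label{lem:turns}
Let $x,y,x',y'$ all lie in $V$, or all in the same $V_r$, and suppose that
\begin{enumerate}[label=(\roman*)]
\item $y\nleq_{i-1}x$ and $x<_iy$;
\item $x'\leq_ix$, and $y'$ is an $i$-part of $y$ with $y'\nleq_ix$.
\end{enumerate}
Let $m=\min(\rk x,\rk y)$. Then $y'\nleq_ix'$ and $\rk y'\geq m$. If moreover $x'<_{i+1}y'$, then $x'=(i-1)_{2k}$ for some $k<m$.
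\end{lemma}
\end{framed}

\begin{proof}
By symmetry we take $i=2$. Note that $m$ is finite, as $x\neq y$. That $y'\nleq_2x'$ follows from (ii). If $\rk y'<m$, then $y=2_{2m-1}$. For player $2$ this is the least value of rank at least $m$, contradicting $x<_2y$. So $\rk y'\geq m$.

Now let $x'<_3y'$. If $\rk x'<m$, then (R) shows that $x'$ is bad for both $2$ and $3$. So $x'=1_{2k}$ with $k<m$, as required. We assume $\rk x'\geq m$ and derive a contradiction.

We first round all four values to $V_m$. This preserves the relations $\leq_j$ and being a part. By (R), it also preserves $<_j$ and $\nleq_j$ for any two values whose ranks do not both exceed $m$. This applies to $(x,y)$ by the choice of $m$. It also applies to $(x,y')$ and $(x',y')$: if $\rk y'>m$, then $\rk y>m$, so $x$ has rank $m$ and is bad for $2$, and therefore $\rk x'\leq m$. Thus all our assumptions survive the rounding.

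Write $a^-=a_{2m-1}$ and $a^+=a_{2m}$, omitting the values $a^-$ if $m=0$. All four values now occur in the following orderings, in which braces enclose twins:
\begin{align*}
\text{player 1:}\quad & 1^-<\{2^+,3^+\}<\infty<\{2^-,3^-\}<1^+,\\
\text{player 2:}\quad & 2^-<\{1^+,3^+\}<\infty<\{1^-,3^-\}<2^+,\\
\text{player 3:}\quad & 3^-<\{1^+,2^+\}<\infty<\{1^-,2^-\}<3^+.
\end{align*}
There are four cases.
\begin{enumerate}[label=\textbf{\Roman*)}]
\item $x\in\{1^+,2^+,3^-\}$. No $y$ satisfies (i).
\item $x=\infty$. Then (i) forces $y=3^-$, so $y'=3^-$ and $x'<_3y'$ is impossible.
\item $x=1^-$. Then $y=2^+$, and $y'\in\{2^+,3^-\}$ by (ii). Now $x'<_3y'$ forces $x'=3^-$, contradicting $x'\leq_2x$.
\item $x\in\{3^+,2^-\}$. Then $x'\in\{3^+,2^-\}$, and $x'<_3y'$ forces $y'=3^+$. By (ii) we get $x=2^-$ and $y\in\{3^+,\infty\}$. But then $y\leq_1x$, contradicting (i). \qedhere
\end{enumerate}
\end{proof}

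\section{Pruning the game tree}
\label{sec:pruning}

\subsection{The algorithm}
\label{sec:algorithm}

We divide the children of every internal node into a nonempty set of \emph{early} children and a set of \emph{late} children. The algorithm guesses that the early children determine the value, and only asks the late children whether they could upset this guess. Testing before evaluating is the idea of Pearl's Scout algorithm~\cite{pearl}. Pruning provisionally and searching again when necessary is the idea of Sturtevant~\cite{sturtevant}. What we add is the control of the rounding.

\begin{framed}
\noindent At a leaf $v$, $\Value(v,r)$ reads the label and returns $\val(v)$, and $\Test(v,y,r)$ reads the label and returns whether $\val(v)=y$. At an internal node $v$ with mover $i$ we use four procedures.
\begin{description}
\item[$\Guess(v,r)$.] Return the join in $V_r$ of $\Value(w,r)$ over the early children $w$.

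\item[$\Threat(v,z,y)$,] for $z<_iy$. Put $s=\min(\rk z,\rk y)$. Return whether $\Test(w,y',s)$ is true for some late child $w$ and some $i$-part $y'$ of $[y]_s$ in $V_s$ with $y'\nleq_i[z]_s$.

\item[$\Test(v,y,r)$,] for $y\in V_r$. Put $z=\Guess(v,r)$. If $z\nleq_iy$, return false. If $z<_iy$ and $\Threat(v,z,y)$ is false, return false. Otherwise return whether $\Value(v,r)=y$.

\item[$\Value(v,r)$.] For $s=0,1,\dots,r$ in turn:
\begin{enumerate}
\item Put $z=\Guess(v,s)$.
\item If $\Threat(v,z,y)$ is true for some $y\in V_s$ with $z<_iy$, replace $z$ by the join in $V_s$ of $\Value(w,s)$ over all children $w$.
\item If $z\neq\infty$, return $z$.
\end{enumerate}
If no round has returned, return $\infty$.
\end{description}
\end{framed}

By a \emph{call} we mean a call of $\Value$ or $\Test$, and its last argument is its \emph{precision}. A call only makes calls of the same or lower precision. First we prove that the algorithm is correct.

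\begin{framed}
\begin{theorem}
\label{thm:correct}
For every game tree and every choice of early children, $\Value(v,r)$ returns $[\val(v)]_r$ and $\Test(v,y,r)$ returns whether $[\val(v)]_r=y$.
\end{theorem}
\end{framed}

\begin{proof}
We use induction on the height of $v$. Leaves are clear. At an internal node, let $z=\Guess(v,r)$ and $x=[\val(v)]_r$. By~\eqref{eq:round} we have $z\leq_ix$.

We claim that $\Threat(v,z,x)$ is true if $z<_ix$. With $s=\min(\rk z,\rk x)$ we have $[z]_s<_i[x]_s$, and $[x]_s$ is the join of $[z]_s$ and the values $[\val(w)]_s$ of the late children. By (J), these values include $[x]_s$ or two twins with join $[x]_s$. In the second case, the twins are not both $\leq_i[z]_s$. In either case they include a part $y'$ of $[x]_s$ with $y'\nleq_i[z]_s$. This part belongs to a late child, where the test finds it.

It follows that round $s$ of $\Value$ ends with $z=[\val(v)]_s$, so $\Value$ is correct at $v$. It also follows that the two early exits of $\Test$ are correct, and hence so is $\Test$.
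\end{proof}

To evaluate a tree of depth at most $d$, we call $\Value$ at the root with precision $\lfloor(d+3)/4\rfloor$. The loop stops in round $\rk\val(v)$, which gives:
\begin{itemize}
\item[(P)] If $r\geq\rk\val(v)$, then $\Value(v,r)$ makes the same calls as $\Value(v,\rk\val(v))$.
\end{itemize}
There are only $O(d^2)$ different calls at each node, and every visited node is an ancestor of a leaf that is read. If the results of calls are stored, the running time is therefore the number of leaves read times a polynomial in $b$ and $d$.

We call an internal node \emph{safe} if its value is the join of its early children. Second we prove that three late steps from safe nodes cost a unit of precision.

\begin{framed}
\begin{lemma}
\label{lem:late}
Let $v_0,v_1,v_2,v_3$ be a downward path on which $v_0,v_1,v_2$ are safe and $v_1,v_2,v_3$ are late. Suppose that, during a call at $v_0$, a call of precision $m$ at $v_2$ makes a call of precision $s$ at $v_3$. Then $\rk\val(v_3)\leq s<m$.
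\end{lemma}
\end{framed}

\begin{proof}
At a safe node $v$ with mover $j$, $\Guess(v,r)$ returns $[\val(v)]_r$. Every call $\Test(w,y',t)$ made by $\Threat$ at $v$ then has $y'\nleq_j[\val(v)]_t$, and so $y'\nleq_j[\val(w)]_t$. All these tests return false. Hence $\Threat$ is always false at $v$, and these tests are the only calls that a late child $w$ receives from $v$. If $w$ is safe too, such a test takes one of its early exits and does not call $\Value$ at $w$.

Let $i$ be the mover of $v_1$. By the above, the call at $v_3$ is made by a call $\Test(v_2,y',m)$, which is made by a call $\Test(v_1,y,r)$, each time through $\Threat$. Put $x=[\val(v_1)]_r$ and $x'=[\val(v_2)]_m$. Then
\[
y\nleq_{i-1}x,\qquad x<_iy,\qquad m=\min(\rk x,\rk y),\qquad x'<_{i+1}y'.
\]
The first two relations survive rounding to $V_m$, since one of $x,y$ has rank $m$. So Lemma~\ref{lem:turns} applies to $[x]_m,[y]_m,x',y'$. It gives $x'=(i-1)_{2k}$ with $k<m\leq\rk y'$, and therefore $s=k<m$. Finally, $\val(v_2)=x'$ is bad for its mover $i+1$, so the value of the child $v_3$ has rank at most $k$.
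\end{proof}

\subsection{Well-ordered trees}

We can now bound the cost of the algorithm when the best moves come first.

\begin{framed}
\begin{theorem}
\label{thm:upper}
Consider a well-ordered tree of depth at most $d$, with at most $b$ children per node, whose value has rank $r$. Let the first two children of every node be early, and the others late. Then the algorithm reads at most
\[
4^d\,(b/2)^{(2d+r+2)/3}\;\leq\; b\,\bigl(2^{5/4}\,b^{3/4}\bigr)^d
\]
leaves.
\end{theorem}
\end{framed}

\begin{proof}
All internal nodes are safe. By (P) we may assume that the call at the root has precision $r$. Consider the nested calls that lead to the reading of a leaf, and let $\ell$ be the number of late nodes on the path to that leaf. These nodes form at most $d-\ell+1$ maximal runs. By Lemma~\ref{lem:late}, the precision drops at every node of a run after the first two. It never rises, so $\ell\leq2(d-\ell+1)+r$. That is,
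\[
\ell\leq L:=(2d+r+2)/3 .
\]
A leaf is determined by its sequence of move numbers, padded with ones to length $d$. The number of leaves read is thus at most
\[
\sum_{\ell\leq L}\binom d\ell\,2^{d-\ell}\,b^\ell\;\leq\;4^d(b/2)^L .
\]
Since $r\leq(d+3)/4$, we have $L<3d/4+1$, which gives the second bound.
\end{proof}

\subsection{A matching lower bound}

With three players one might expect the exponent $2/3$, and for values of bounded rank this is what Theorem~\ref{thm:upper} gives. We now show that the extra factor $b^{r/3}$ is real. The method is the standard one of disjoint sensitive blocks~\cite{nisan}.

\begin{framed}
\begin{theorem}
\label{thm:lower}
Let $r\geq0$, $d\geq4r+7$ and $q=\lfloor(d-4r-7)/3\rfloor$. There is a well-ordered $(b,d)$-tree with a value of rank $r$ on which every correct algorithm reads at least
\[
(b^3-b^2)^r\,b^{2q}\;\geq\;(1-1/b)^r\,b^{(2d+r)/3-6}
\]
leaves. In particular, for $d\geq7$ some well-ordered $(b,d)$-tree requires $(b^3-b^2)^{\lfloor(d-7)/4\rfloor}$ leaves.
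\end{theorem}
\end{framed}

\begin{proof}
An \emph{$(h,r,M)$-trap} is a $(b,h)$-tree with value $a_{2r}$ and mover $a+1$ at the root, together with $M$ disjoint subtrees, such that a suitable relabelling of any one of these subtrees changes the value to $a_{2r+1}$. A correct algorithm must read a leaf in each of the $M$ subtrees. Permuting children and renaming the players cyclically do not affect this, so a trap can be made well ordered and given any starting player.

For $h\geq7$, the tree with all leaves labelled $a$ is an $(h,0,1)$-trap by Lemma~\ref{lem:height}. Now let $S$ be an $(h,r,M)$-trap with value $a_{2r}$ and $h\geq4r+7$. We extend it in two ways. The additional trees with prescribed values exist by Lemma~\ref{lem:height}.

\begin{enumerate}[label=\textbf{\Roman*)}]
\item Take a node with mover $a$ whose children are $S$ and $b-1$ trees with value $a_{2r+1}$. Its value is $a_{2r}$, and becomes $a_{2r+1}$ after a relabelling. Put $b$ copies of this tree under a node with mover $a-1$, and $b$ copies of the result under a node with mover $a-2=a+1$. Both these players have $a_{2r}$ below $a_{2r+1}$, so a relabelling in any one copy of $S$ reaches the root. We obtain an $(h+3,r,b^2M)$-trap.

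\item Put $x=(a-1)_{2r+2}$ and $y=(a-1)_{2r+3}$. We add four levels, from the bottom up, where a copy is a copy of the tree from the previous row:
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
Mover & Children & Value\\
\hline
$a$ & $S$, and $b-1$ trees with value $y$ & $a_{2r}$\\
$a-1$ & $b$ copies & $a_{2r}$\\
$a-2$ & $b-1$ copies, and one tree with value $x$ & $x$\\
$a$ & $b$ copies & $x$\\
\hline
\end{tabular}
\end{center}
The ordering of the classes gives
\begin{gather*}
a_{2r+1}<_ay<_aa_{2r},\qquad a_{2r}<_{a-1}y,\\
a_{2r}<_{a-2}x<_{a-2}y,\qquad x<_ay .
\end{gather*}
These relations confirm the values in the table. They also show that, after a relabelling in one copy of $S$, all four nodes above that copy have value $y$. We obtain an $(h+4,r+1,(b^3-b^2)M)$-trap.
\end{enumerate}

Both extensions preserve the condition $h\geq4r+7$. Start with height $e=d-4r-3q\in\{7,8,9\}$, and apply the second extension $r$ times and the first $q$ times. This gives the first bound. The second follows from $3r+2q=(2d+r-2e)/3$. For the last statement, take $r=\lfloor(d-7)/4\rfloor$.
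\end{proof}

The best possible worst-case branching factor on well-ordered trees thus lies between $(b^3-b^2)^{1/4}$ and $2^{5/4}b^{3/4}$.

\subsection{Arbitrary move orders}

We now drop the assumption on the order. For large $b$ we will use the same algorithm with random early children. For small $b$ we need the following lemma, which does not depend on the ranks that occur.

\begin{framed}
\begin{lemma}
\label{lem:six}
Assign arbitrary simple values to the leaves of a $(b,6)$-tree. Then there is a leaf whose value can be replaced by any simple value without changing the value of the root.
\end{lemma}
\end{framed}

\begin{proof}
Call a child \emph{spare} if the join of its siblings equals the value of its parent, and call an internal node without a spare child a \emph{fork}. All non-principal children are spare. So a fork has exactly two children, their values are twins, and the base of its value is its mover. If a fork has mover $i$, its child with base $i+2$ has mover $i+1$ and is not a fork. Hence some node $v_0$ of depth at most $1$ is not a fork.

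For $u$ in the subtree of $v_0$, let $D(u)$ be the set of $y\in V$ such that replacing the value of $u$ by $y$ changes the value of $v_0$. Then $\val(u)\notin D(u)$. If $u$ has mover $i$, and the siblings of its child $w$ have join $c$, then
\[
D(w)=\{y\mid y\vee_ic\in D(u)\}.
\]
It suffices to find a node with $D(u)=\emptyset$, since any leaf in its subtree is as required. We do this in three steps.

\begin{enumerate}[label=\textbf{\Roman*)}]
\item We construct a downward path $v_0,\dots,v_4$, with values $x_t$ and movers $i_t$, such that for $0\leq t\leq3$:
\begin{itemize}
\item[$(*_t)$] every $y'\in D(v_{t+1})$ satisfies $y'\nleq_{i_t}x_t$, and is an $i_t$-part of some $y\in D(v_t)$ with $x_t<_{i_t}y$.
\end{itemize}
If $v_t$ has a spare child, let $v_{t+1}$ be that child. Then $y=y'\vee_{i_t}x_t$ lies in $D(v_t)$ and so differs from $x_t$. Together with (J) this gives $(*_t)$.

Otherwise $v_t$ is a fork and $t\geq1$. Write $j=i_t$ and $x_t=j_{k+1}$. For player $j-1$, the value $x_t$ lies in class $k+1$ and the values of the two children lie in classes $k$ and $k-1$. Whichever of $k$ and $k-1$ is even gives a class below class $k+1$. So one child has a value $c\leq_{j-1}x_t\leq_{j-1}x_{t-1}$, and $c\notin D(v_t)$ by $(*_{t-1})$. Let $v_{t+1}$ be the other child. For $y'\in D(v_{t+1})$, the value $y=y'\vee_jc$ lies in $D(v_t)$, so it is neither $c$ nor $x_t$. It therefore lies in a better class for $j$ than these two values. Hence $y'=y$, and $(*_t)$ holds.

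\item If $D(v_4)=\emptyset$ we are done, so assume otherwise. Take any $y_3\in D(v_3)$. From $(*_2)$ and $(*_1)$ we obtain corresponding values $y_2\in D(v_2)$ and $y_1\in D(v_1)$. By $(*_0)$ and $x_1\leq_{i_0}x_0$ we have $y_1\nleq_{i_0}x_1$. Lemma~\ref{lem:turns} applied to $x_1,y_1,x_2,y_2$ gives $y_2\nleq_{i_1}x_2$ and $\rk x_2<\rk y_2$. We can therefore apply it to $x_2,y_2,x_3,y_3$ as well, and find $\rk y_3\geq\rk x_2$.

Since $D(v_4)\neq\emptyset$, by $(*_3)$ we can choose $y_3$ with $x_3<_{i_3}y_3$. The lemma then gives $x_3=a_{2k}$ with $a=i_1=i_3+1$ and $k<\rk x_2$. We conclude that all elements of $D(v_3)$ have rank greater than $k$.

\item The mover of $v_3$ is not $a$, so $v_3$ has a child $w$ with value $a_{2k}$. The join $c$ of the siblings of $w$ satisfies $c\leq_{i_3}a_{2k}$, and so has rank at most $k$. For $y\in D(w)$, the value $y\vee_{i_3}c$ has rank greater than $k$. Thus either $\rk y>k$, or $y$ and $c$ are twins with exponent $2k$. In the second case $c=a_{2k}$, so the base of $y$ is not $a$ and $y$ is bad for $a$. Hence $D(w)$ contains no value of rank at most $k$ that is good for $a$.

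The mover of $w$ is $a$. Let $w'$ be a spare child of $w$, or either child if $w$ is a fork; its depth is at most $6$. The join of the siblings of $w'$ is an $a$-part of $a_{2k}$, so it is good for $a$ and has rank $k$. Everything above it is good for $a$ and has rank at most $k$. Therefore $D(w')=\emptyset$. \qedhere
\end{enumerate}
\end{proof}

Finally, we prove the second guarantee.

\begin{framed}
\begin{theorem}
\label{thm:random}
There is an absolute constant $\gamma<1$ such that, for every $b\geq2$, some correct randomised algorithm reads an expected number of at most $2(\gamma b)^d$ leaves of every $(b,d)$-tree.
\end{theorem}
\end{framed}

\begin{proof}
We give one constant for $b<100$ and one for $b\geq100$, and let $\gamma$ be the larger.

\medskip
\noindent\textbf{I) $b<100$.} A node of height less than $6$ is evaluated by reading all its leaves. At any other node $v$, choose a descendant $u$ six levels down uniformly at random, and recursively evaluate the other $b^6-1$ descendants on that level. If the finitely many values that $u$ could have all give the same value for $v$, skip $u$. Otherwise evaluate $u$ as well.

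By Lemma~\ref{lem:six}, $u$ is skipped with probability at least $b^{-6}$. The worst-case expected cost thus satisfies $T(h)\leq(b^6-b^{-6})\,T(h-6)$. This gives
\[
T(d)\leq(1-b^{-12})^{\lfloor d/6\rfloor}\,b^d\leq2(\gamma_1b)^d,\qquad\gamma_1=(1-99^{-12})^{1/6}.
\]

\medskip
\noindent\textbf{II) $b\geq100$.} We use the algorithm of Section~\ref{sec:algorithm}. Independently at each node, and once only, choose a uniformly random set of $q=\lceil b/10\rceil$ late children. Then $p=q/b$ lies between $0.1$ and $0.11$. A node is safe if its principal children are early. So the probability that a given non-principal child is late and its parent is safe is at least
\[
\frac qb\cdot\frac{b-q}{b-1}\cdot\frac{b-q-1}{b-2}\;\geq\;p(1-p)^2\;>\;\frac1{13}.
\]
Put $\kappa=13^{-3}$, $\theta=1/(1-\kappa)$ and $\eta=1-0.8\kappa$. Let $L(v,r)$ be the set of leaves that are read if all possible calls of precision at most $r$ are made at $v$. This set depends only on the random choices in the subtree of $v$. We claim that, for $v$ of height $h$ and all $r\geq0$,
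\begin{equation}
\label{eq:expect}
\mathbb E\,|L(v,r)|\;\leq\;\theta^r\,\eta^{\lfloor h/3\rfloor}\,b^h .
\end{equation}

This is trivial for $h<3$. For $h\geq3$ we use induction, and put $B=\theta^r\eta^{\lfloor h/3\rfloor-1}b^{h-3}$. Let $u$ be a descendant three levels below $v$. The leaves of $L(v,r)$ in the subtree of $u$ belong to $L(u,r)$, so their expected number is at most $B$. We can do better if none of the three steps from $v$ to $u$ leads to a principal child. The events in the following two cases are independent of the choices in the subtree of $u$.
\begin{itemize}
\item Suppose $\rk\val(u)\geq r$. With probability at least $\kappa$, all three steps go from a safe node to a late child. Then $u$ receives no call at all, by Lemma~\ref{lem:late}. So $u$ contributes at most $(1-\kappa)B$ in expectation.
\item Suppose $\rk\val(u)<r$. With probability $1-p$ the node $u$ is early. Its parent then only makes calls of $\Value$ at $u$, and by (P) these only read leaves of $L(u,r-1)$. So $u$ contributes at most $pB+(1-p)B/\theta\leq(1-0.89\kappa)B$ in expectation.
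\end{itemize}
At least a fraction $(1-2/b)^3>0.94$ of the $b^3$ descendants are covered by these cases. As $0.94\cdot0.89>0.8$, the total is at most $\eta b^3B$. This proves~\eqref{eq:expect}.

The call at the root has precision at most $(d+3)/4$, so the expected cost is at most
\[
\theta^{3/4}\eta^{-1}(\gamma_2b)^d\leq2(\gamma_2b)^d,\qquad\gamma_2=\theta^{1/4}\eta^{1/3}.
\]
Lastly, $\gamma_2^{12}=\theta^3\eta^4\leq\exp\bigl(3\kappa/(1-\kappa)-3.2\kappa\bigr)<1$.
\end{proof}

For fixed $b$, a uniform tree with $n$ leaves can thus be evaluated with $O(n^{1-\varepsilon})$ expected reads, for some $\varepsilon>0$ depending on $b$. Our $\gamma$ is extremely close to $1$, but the form of the bound is best possible. The value of a node is $1_0$ exactly when some child has this value (if the mover is $1$) or all children do (otherwise). So a correct algorithm evaluates a read-once AND/OR formula of depth $d$ in $n=b^d$ variables. Doing so without error takes at least $n/2^d$ expected reads in the worst case~\cite{sw,hnw}. Hence $\gamma$ cannot be less than $1/2$.

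\section{Other player preferences}
\label{sec:other}

In this section we show that the results above depend on the players being prudent. We now allow any number $N\geq3$ of players, moving cyclically.

\subsection{Constant-sum payoffs}

Let $\Delta$ be the set of vectors in $\mathbb R^N$ with positive coordinates that sum to $1$. Under the max$^n$ rule, the leaves carry vectors from $\Delta$, and mover $i$ selects a child whose vector has the largest coordinate $i$. Korf's negative result~\cite{korf} concerns algorithms that search from left to right. The following holds for all algorithms.

\begin{framed}
\begin{theorem}
\label{thm:maxn}
For $N\geq3$, the leaves of any game tree can be given payoffs in $\Delta$ such that every mover has a unique best option and every correct algorithm for the max$^n$ value reads all leaves. This holds for every move order and every way of breaking ties.
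\end{theorem}
\end{framed}

\begin{proof}
For a nonnegative vector $t$ with $\sigma=1-\sum_jt_j>0$, let $T(t)=\{p\in\Delta\mid p_j>t_j\text{ for all }j\}$. Call $x\in\Delta$ \emph{near} $t$ if $x_j<t_j+\sigma$ for all $j$. We claim that, if $x$ is near $t$, every tree has a labelling with unique best options and value $x$, such that each leaf can be changed on its own to put the value in $T(t)$. The theorem follows with $x=(1/N,\dots,1/N)$ and $t=(1/N,0,\dots,0)$, since then $x\notin T(t)$.

The claim is clear for a leaf. At a node with mover $i$, obtain $t'$ from $t$ by replacing $t_i$ with $\max(t_i,x_i)$, so that $\sigma'=1-\sum_jt'_j>0$. We choose $c\in\Delta$ near $t'$ with $c_i<x_i$, such that $c_i\leq t_i$ or $c\in T(t)$. If $x_i\leq t_i$, a small perturbation of $x$ will do. Otherwise take
\[
c_i=x_i-(N-1)\delta,\qquad c_j=t_j+\frac{\sigma'}{N-1}+\delta\quad(j\neq i).
\]
For small $\delta>0$ this lies in $T(t)$, and it is near $t'$ because $N\geq3$.

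By induction, label one child for $(x,t)$ and all others for $(c,t')$. The node has value $x$. A change under one of the other children yields $p\in T(t')\subseteq T(t)$ with $p_i>x_i$, which the mover selects. A change under the first child yields $p\in T(t)$. The mover then selects $p$ or $c$, and can only select $c$ if $c_i\geq p_i>t_i$, in which case $c\in T(t)$.
\end{proof}

\subsection{Coin-tossing play}

A model much closer to prudent play is the following. A leaf won by $a$ has the unit vector $e_a$ as its value. A \emph{coin-tossing} mover $i$ takes the average of the distinct values among the options with the largest coordinate $i$.

For $N=3$, identify $a_k$ with $u+(-1/2)^k(e_a-u)$, where $u=(\frac13,\frac13,\frac13)$. The classes of player $i$ are then ordered by coordinate $i$, and the join of two twins is their average. The only difference between the models lies in a tie between $i_{k+1}$ and one other value of its class. A prudent player obtains $i_{k+1}$, because successive choices by the same player are merged~\cite[Rule~3]{ek}. Without this rule, the exponent rises from $3/4$ to $1$.

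\begin{framed}
\begin{theorem}
\label{thm:coin}
For $N\geq3$ coin-tossing players there is a constant $h$, depending only on $N$, with the following property. For all $b\geq2$ and $d\geq h$, there is a $(b,d)$-tree on which every correct algorithm reads at least $(b-1)^{d-h}$ leaves, for every move order.
\end{theorem}
\end{framed}

\begin{proof}
Call a vector \emph{available} if there is an $h_0$ such that it is the value of a $(b,h)$-tree for all $b\geq2$, all $h\geq h_0$ and every starting player. Unit vectors are available. If two available vectors agree in a coordinate $i$, then so is their average: give the topmost nodes of player $i$ children with both values, and use identical subtrees above them.

Repeated averaging gives an available $w$ that is positive exactly in the coordinates $3,\dots,N$. Then $(e_1+e_2)/2$ and $(e_1+w)/2$ are available, and so is their average $y$, which is positive everywhere. Choose $\varepsilon=2^{-k}$ below all coordinates of $y$. The vectors $x^{(i)}=\varepsilon e_i+(1-\varepsilon)e_{i+1}$ are available too, by repeated averaging in coordinate $i+2$. Let $h$ be large enough for $y$ and all $x^{(i)}$.

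We build trees with mover $i$ and value $x^{(i)}$, starting with arbitrary ones of height $h$. At each greater height, take one arbitrary child with value $x^{(i)}$ and $b-1$ recursively built children with value $x^{(i+1)}$. The latter have coordinate $i$ equal to $0$, so the value is $x^{(i)}$. The tree of height $d$ contains $(b-1)^{d-h}$ disjoint starting trees. If one of them is relabelled to have value $y$, every mover above it selects $y$. So a leaf of each must be read.
\end{proof}

For $N\geq4$, the averaging steps in this proof can be assigned so that no player averages a vector that they have just produced. For instance, players $i+2$ and $i+3$ can alternate in producing $x^{(i)}$. Merging successive choices by one player then makes no difference to the construction.

\section{Conclusions and further research}
\label{sec:conclusions}

We have shown that prudent play does more than shorten the values of three-player games: it also makes most of the game tree unnecessary. On well-ordered trees the optimal worst-case branching factor is $\Theta(b^{3/4})$, and on uniform trees in any order randomisation saves a factor exponential in the depth. The exponent $3/4=2/3+1/12$ has a simple explanation. Two out of every three turns may require a look at all moves, each further such turn costs a unit of rank, and a unit of rank takes four turns to build.

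The constants are still open. Our bounds for well-ordered trees differ by a factor of about $2^{5/4}$ per level for large $b$, and the second bound of Theorem~\ref{thm:upper} only beats the branching factor $b$ when $b>32$. It would be interesting to know the exact randomised branching factor, already for $b=2$.

Our lower bounds concern algorithms that only see the leaves, and say nothing about the structure of a particular game. We have not implemented the algorithm, and it remains to be seen how it performs on three-player Clobber with a heuristic move order. Finally, in view of Theorem~\ref{thm:coin}, we ask whether some other extension of prudent play to four players has an exponent below $1$.

\begin{thebibliography}{99}

\bibitem{cs}
Q.~Cohen-Solal.
Study and improvement of search algorithms in multi-player perfect-information games.
arXiv:2604.17378, 2026.

\bibitem{ek}
L.~Edixhoven and W.~Kosters.
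Player preferences in $N$-player games.
arXiv:1806.01043, 2018.

\bibitem{hnw}
R.~Heiman, I.~Newman and A.~Wigderson.
On read-once threshold formulae and their randomized decision tree complexity.
\emph{Theoretical Computer Science} 107:63--76, 1993.

\bibitem{km}
D.~E. Knuth and R.~W. Moore.
An analysis of alpha-beta pruning.
\emph{Artificial Intelligence} 6:293--326, 1975.

\bibitem{korf}
R.~E. Korf.
Multi-player alpha-beta pruning.
\emph{Artificial Intelligence} 48:99--111, 1991.

\bibitem{li}
C.~A. Luckhardt and K.~B. Irani.
An algorithmic solution of $N$-person games.
In \emph{Proceedings of AAAI-86}, pages 158--162, 1986.

\bibitem{nisan}
N.~Nisan.
CREW PRAMs and decision trees.
\emph{SIAM Journal on Computing} 20:999--1007, 1991.

\bibitem{pearl}
J.~Pearl.
Asymptotic properties of minimax trees and game-searching procedures.
\emph{Artificial Intelligence} 14:113--138, 1980.

\bibitem{propp}
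J.~Propp.
Three-player impartial games.
\emph{Theoretical Computer Science} 233:263--278, 2000.

\bibitem{sw}
M.~Saks and A.~Wigderson.
Probabilistic Boolean decision trees and the complexity of evaluating game trees.
In \emph{Proceedings of the 27th Symposium on Foundations of Computer Science}, pages 29--38, 1986.

\bibitem{snir}
M.~Snir.
Lower bounds on probabilistic linear decision trees.
\emph{Theoretical Computer Science} 38:69--82, 1985.

\bibitem{sturtevant}
N.~Sturtevant.
Last-branch and speculative pruning algorithms for max$^n$.
In \emph{Proceedings of IJCAI-03}, 2003.

\end{thebibliography}

\end{document}
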